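# The Oracle Property for Time-Varying Coefficient Panel Models with More Covariates than Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares estimators of piecewise constant coefficients in fixed-effects panels are known to have the oracle property when each cross-section is large enough to estimate its own coefficients. We remove this requirement. Consider $n$ subjects, $T$ dates and $p$ covariates, all of which may have nonzero effects. Suppose that at most $s$ coefficients jump at any one date, and put $\ell=\log(npT)$. The errors are sub-Gaussian with scale $\sigma$, and the covariates follow a well-conditioned sub-Gaussian linear process. If $n\gtrsim(s+\ell)\ell^2+p/T$ and all jumps are $\gtrsim\sigma\sqrt{\ell/n}$, then with high probability our algorithm returns the oracle estimator in polynomial time. Its penalty makes a jump more expensive when many others occur at the same date. Studentized contrasts are asymptotically normal if $n$ is of larger order than this bound and the errors are nondegenerate and independent across subjects. For independent Gaussian data, with $s\ge\ell$ and with $T$ and $p/s$ at least a power of $npT$, we prove matching minimax bounds conditionally on the covariates. The order of the jump size is optimal and, at that jump size, so is the order of $n$, including the squared logarithm.

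**Keywords** Fixed effects · High-dimensional panel data · Oracle property · Penalized least squares · Time-varying coefficients

## 1 Introduction

Regional panels often contain few subjects. In their study of public pension contributions in China, Lin et al. [16] followed 30 provinces and examined how the effects of six risk factors changed over time. More factors and more dates can be added to such a study, but more provinces cannot. It is therefore useful to know how many subjects are needed to determine which effects changed, and when.

We consider the model of [16],

$$Y_{it}=f_t+\sum_{j=1}^p\beta_{t,j}X_{it,j}+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}$$

where the $\alpha_i$ are unrestricted and each coefficient is piecewise constant with its own jump dates. For fixed $p$ and $T$, Theorem 2 of [16] shows that a local minimizer of a SCAD-penalized criterion finds the jumps and is asymptotically equivalent to least squares with known jump dates.

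Adaptive fused penalties have been studied in longer panels for common breaks [17], interactive effects [15], coefficient-specific breaks [10] and kinks [11]. Their weights come from a fit with unrestricted coefficients, which is not identified when $p>n$. In high-dimensional regression, one approach assumes that each coefficient vector is sparse [12]. Gao and Wang [8] and Cho et al. [4] allow dense vectors and locate well-separated change times in a single sequence. Work on sequences with sparse increments [3, 18] starts from a vector that can be recovered from its own measurements.

We study the case in which every coefficient vector may be dense, $p$ may be far larger than $n$, and some coefficients may jump at every date. Arguments based on the total number of jumps do not reach this case. When $p>n$, some nonzero change in $n+1$ coefficients at a single date leaves all fitted values unchanged. The restricted eigenvalue over arrays with $2(n+1)$ jumps is therefore zero, whereas we allow far more jumps than this.

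Our estimator controls the number of jumps at each date. Under the sub-Gaussian conditions of Sect. 2, it has the oracle property with order $(s+\ell)\ell^2+p/T$ subjects and jumps of order $\sigma\sqrt{\ell/n}$, with no minimum spacing. It is the unique global minimizer of its criterion and is found in polynomial time. Under the further restrictions of Sect. 3, these orders are minimax conditionally on the covariates.

Several ingredients have precedents. The penalty has the form of Rosenthal's congestion potential [19], with exponential prices as in online routing [2]. Repeated segmentation with a decreasing penalty appears in Xu and Fan [20], and our addition and deletion inequalities are related to those of Zhang [21]. Block-diagonal designs were analyzed in [7] through the chaos bounds of [13], and a block form of Gordon's comparison appears in [1]. To our knowledge, the eigenvalue bound under date-by-date sparsity, the use of congestion prices to exclude spurious solutions, and the lower bound with a squared logarithm are new.

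Section 2 presents the estimator and its properties. Section 3 gives lower bounds and a comparison with the fused Lasso, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 The Proposed Model and Method

Let $n,T\ge2$, $p\ge1$ and $\ell=\log(npT)$. Put $\beta_{t,0}=f_t$ and $X_{it,0}=1$, and collect the coefficients in a $T\times(p+1)$ array $\beta$. Arrays carry the Euclidean norm and inner product. Since a constant can be moved between $f_t$ and $\alpha_i$, all arrays are normalized by $\sum_t\beta_{t,0}=0$.

Write $u_{it}(\beta)=\sum_{j=0}^pX_{it,j}\beta_{t,j}$. Subtracting each subject's time average from $Y$ and from $u(\beta)$ gives vectors $y$ and $\mathcal X\beta$ in $\mathbb R^{nT}$. Our loss is

$$Q(\beta)=n^{-1}\|y-\mathcal X\beta\|^2 .$$

The pairwise-difference loss of [16] equals $TQ$.

Let $J(\beta)=\{(t,j):t\ge2,\ \beta_{t,j}\ne\beta_{t-1,j}\}$ be the jump set, and let $N_t(\beta)$ count its elements at date $t$. Define

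$$\mathcal M(k)=\{\beta:\max_tN_t(\beta)\le k\},\qquad V(S)=\{\beta:J(\beta)\subseteq S\}.$$

The true array is $\beta^0\in\mathcal M(s)$, with $S_0=J(\beta^0)$ and $m=|S_0|$. The oracle estimator $\widehat\beta^{\,o}$ minimizes $Q$ over $V(S_0)$, a space of dimension $p+m$.

For $\lambda>0$ and a positive integer $K$, we use the criterion

$$L_\lambda(\beta)=Q(\beta)+P_\lambda(\beta),\qquad P_\lambda(\beta)=\lambda^2\sum_{t=2}^T\sum_{k=1}^{N_t(\beta)}\phi(k),\qquad \phi(k)=2^{\max(k-K,0)}. \tag{2.1}$$

The first $K$ jumps at a date cost $\lambda^2$ each, and the price then doubles with each further jump. Below, $\widehat\beta$ denotes either a global minimizer of (2.1) or the output of the algorithm at the end of this section.

We assume the following for some $\kappa\ge1$ and $\sigma>0$.

**(A1)** $(X_{it,1},\dots,X_{it,p})'=\mu_t+\widetilde X_{it}$, where $\mu_t$ is nonrandom and $\|\mu_t\|\le\kappa$. The vector stacking all $\widetilde X_{it}$ equals $A\xi$, where $A$ is nonrandom and $\kappa^{-1}I\preceq AA'\preceq\kappa I$. The entries of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

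**(A2)** $E\{\exp(v'\varepsilon)\mid X\}\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^{nT}$.

These conditions allow unknown dependence across dates, covariates and subjects. Put

$$D=\min\{K\log(2p)\log T+p/T,\ \ p+\ell\}.$$

**Theorem 1** *Under (A1) and (A2), there are constants $C_0,C_1$, depending only on $\kappa$, with the following property. Suppose that*

$$K\ge C_0(s+\ell),\qquad n\ge C_0D,\qquad \lambda\ge C_0\sigma\sqrt{\ell/n}. \tag{2.2}$$

*Then there is a set $\mathcal E$ of designs, of probability at least $1-(npT)^{-1}$, such that for every $X\in\mathcal E$, every $\beta^0\in\mathcal M(s)$ and all fixed effects, with conditional probability at least $1-(npT)^{-1}$,*

$$\|\widehat\beta-\widehat\beta^{\,o}\|^2\le C_1\lambda^2m_\lambda,\qquad \|\widehat\beta^{\,o}-\beta^0\|^2\le C_1\sigma^2\frac{p+m+\ell}{n}.$$

*Here $m_\lambda$ is the number of true jumps smaller than $C_1\lambda$ in absolute value. On the same event, each stage of the algorithm makes at most $C_1(n+p)T$ updates.*

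For inference on $\langle a,\beta^0\rangle$, let $v\in\mathcal XV(J(\widehat\beta))$ satisfy $\langle v,\mathcal Xh\rangle=\langle a,h\rangle$ for all $h\in V(J(\widehat\beta))$. The sandwich variance estimate is

$$\widehat\tau^2=\sum_{i=1}^n\{v_i'(y-\mathcal X\widehat\beta)_i\}^2,$$

where the subscript $i$ selects the $T$ entries of subject $i$.

**Theorem 2** (Oracle Property) *Assume (A1), (A2) and (2.2), and let every true jump be at least $C_1\lambda$ in absolute value.*

(a) *On the event of Theorem 1, the oracle estimator is the unique global minimizer of (2.1), the algorithm returns it, and $J(\widehat\beta)=S_0$.*

(b) *Suppose also that, given $X$, the vectors $\varepsilon_i$ are independent with covariance matrices at least $\kappa^{-1}\sigma^2I$. If $\kappa$ is fixed and $n/D\to\infty$, then for any nonrandom sequence $a$ not orthogonal to $V(S_0)$,*

$$\langle a,\widehat\beta-\beta^0\rangle/\widehat\tau\to N(0,1)\quad\text{in distribution}.$$

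For example, take $T=n$. Part (a) permits $p$ of order $n^2$ and $s$ of order $n/\log^2n$. There are then $n^2$ observations and order $n^3$ coefficients, all possibly nonzero. Order $n^2/\log^2n$ jumps are recovered without error, although no cross-section identifies its own coefficients. At the other extreme, if $n\ge C_0(p+\ell)$, the number of jumps is unrestricted.

The oracle of [16] also knows which initial slopes $\beta^0_{1,j}$ vanish. In part (a), the proof gives $|\widehat\beta_{1,j}-\beta^0_{1,j}|\le\lambda/2$. If the nonzero initial slopes exceed $2\lambda$ in absolute value, thresholding at $\lambda$ and refitting therefore gives that oracle as well. The proof of (b) applies to it unchanged.

When $p$, $T$ and $\beta^0$ are fixed, the tail conditions are unnecessary. Suppose that the sample second moments of the covariates converge, that $\mathcal X'\mathcal X/n$ has a nonsingular limit, and that $\mathcal X'\varepsilon/n=O_p(n^{-1/2})$. The deterministic Lemma 5 then applies with $\nu=O_p(n^{-1/2})$ and a large constant $K$. It gives $\Pr(\widehat\beta=\widehat\beta^{\,o})\to1$ whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$, the range used in [16].

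We now describe the algorithm. For a current array $\beta$, put

$$g_{t,j}=\frac1n\sum_iX_{it,j}(y-\mathcal X\beta)_{it},\qquad w_{t,j}=\frac1n\sum_iX_{it,j}^2 .$$

Let $\beta[j,\delta]$ be obtained by adding $\delta\in\mathbb R^T$ to column $j$, recentering if $j=0$. Define

$$\Delta_\lambda(j,\delta)=\sum_t(w_{t,j}\delta_t^2-2g_{t,j}\delta_t)+P_\lambda(\beta[j,\delta])-P_\lambda(\beta).$$

Removing subject averages is an orthogonal projection, so

$$L_\lambda(\beta[j,\delta])-L_\lambda(\beta)\le\Delta_\lambda(j,\delta). \tag{2.3}$$

For each $j$, minimizing $\Delta_\lambda(j,\cdot)$ is a univariate segmentation problem with additive quadratic costs and a known price for a jump at each date. Dynamic programming over the last jump solves it in $O(T^2)$ operations.

*Step 1* Start from a least squares fit on $V(\emptyset)$. Set $\lambda'=2^{k_0}\lambda$, where $k_0$ is the smallest nonnegative integer for which $\lambda'^2\ge\|y\|^2/n$.

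*Step 2* Minimize $\Delta_{\lambda'}(j,\delta)$ over $j$ and $\delta$. If the minimum is below $-\lambda'^2/2$, update $\beta$ to a least squares fit on $V(J(\beta[j,\delta]))$ and repeat this step.

*Step 3* If $\lambda'=\lambda$, stop. Otherwise halve $\lambda'$ and return to Step 2.

Each value of $\lambda'$ defines one stage. On the event of Theorem 1, the number of arithmetic operations is polynomial in $n$, $p$, $T$ and the logarithmic quantity $k_0$.

## 3 Optimality and Comparison with the Fused Lasso

In this section the covariates are independent $N(0,1)$ variables, and the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. For $s\ge1$ and $b>0$, let $\mathcal M(s,b)$ consist of the arrays in $\mathcal M(s)$ whose jumps are all at least $b$ in absolute value. The minimax probability of error for the observed design is

$$\mathcal R(X)=\inf_{\widehat S}\ \sup_{\beta\in\mathcal M(s,b),\,\alpha}\Pr\{\widehat S\ne J(\beta)\mid X\},$$

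where the infimum is over all estimators.

**Theorem 3** *Fix $a_0>0$, and let $npT\to\infty$ with $\min(T,p/s)\ge(npT)^{a_0}$. There is $c>0$, depending only on $a_0$, such that $\Pr\{\mathcal R(X)\ge1/2\}\to1$ if $p>nT$ or if*

$$b^2\le c\,\frac{\sigma^2\ell}{n}\max\Big\{1,\frac{s\ell^2}{n}\Big\}. \tag{3.1}$$

In this regime the jump size $\sigma\sqrt{\ell/n}$ cannot be reduced in order. Suppose also that $s\ge\ell$ and $b=B\sigma\sqrt{\ell/n}$ for a fixed $B\ge C_0C_1$. Theorem 2 with $K=\lceil2C_0s\rceil$ and Theorem 3 then show that the number of subjects needed for exact recovery has order

$$s\ell^2+p/T .$$

The second logarithm appears because jumps at many different distances from a date can jointly conceal a jump at that date.

The next result shows that the $\ell_1$ penalty on jumps does not attain this order in general, however large the jumps are.

**Proposition 1** *Suppose that $s\le n$, $p\le nT$ and $sp\ge2000n^2$. For every $b>0$ there is a nonrandom $\beta^0\in\mathcal M(s,b)$ such that, with probability at least $1-2e^{-p/128}$, for no $\lambda>0$ does a minimizer of*

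$$Q(\beta)+\lambda\sum_{t\ge2}\sum_j|\beta_{t,j}-\beta_{t-1,j}|$$

*have the same jump set and jump signs as $\beta^0$.*

The example following Theorem 2 satisfies these conditions for large $n$.

## 4 Conclusion

Under (A1) and (A2), the oracle property in model (1.1) requires neither sparse coefficient vectors nor more subjects than covariates. Up to logarithms, it requires as many subjects as there are simultaneous jumps, and as many observations as there are covariates.

These results concern the criterion (2.1), and we make no claim about SCAD when $p>n$. Condition (A1) excludes time-invariant covariates and strong common factors. The least favorable arrays in Theorem 3 depend on the observed design. Whether one logarithm can be saved for coefficients chosen independently of the design remains open.

## Appendix

Constants $c,C$ depend only on $\kappa$ unless stated otherwise. We write $\|Z\|_q=(E\|Z\|^q)^{1/q}$ for $q\ge1$. Besides Gaussian concentration, we use the following facts.

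**(F1)** [6, Theorem 3.1.1] For independent centered $\xi_k$, an independent copy $\widetilde\xi$, and elements $b_{kl}$ of a normed space, $\|\sum_{k\ne l}b_{kl}\xi_k\xi_l\|_q\le C\|\sum_{k\ne l}b_{kl}\xi_k\widetilde\xi_l\|_q$.

**(F2)** [14, Lemmas 4.6 and 6.3] Let the $\eta_k$ be independent and centered, and let the $\zeta_k$ be independent and symmetric. If $C'\ge1$ and $\Pr(|\eta_k|>x)\le C'\Pr(|\zeta_k|>x)$ for all $k$ and $x>0$, then $\|\sum b_k\eta_k\|_q\le2C'\|\sum b_k\zeta_k\|_q$.

**(F3)** (Gordon and Slepian; see [9, 14]) Let $U_{hv}$ and $U^*_{hv}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $EU_{hv}U_{\tilde h\tilde v}\ge EU^*_{hv}U^*_{\tilde h\tilde v}$, with equality when $h=\tilde h$. Then $\min_h\max_vU$ is stochastically at least $\min_h\max_vU^*$, and $\max_{h,v}U$ is stochastically at most $\max_{h,v}U^*$.

**(F4)** [5, Theorem II.13] For a standard Gaussian $k\times l$ matrix with $k\le l$, each of the events $\{s_{\max}>\sqrt l+\sqrt k+x\}$ and $\{s_{\min}<\sqrt l-\sqrt k-x\}$ has probability at most $e^{-x^2/2}$, where $s_{\max},s_{\min}$ are its extreme singular values.

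### Auxiliary Lemmas

Lemma 1 reduces the analysis of the design to independent Gaussian covariates.

**Lemma 1** *Let $x=A\xi$ be as in (A1), and let $z$ be a standard Gaussian vector of the same length. For any compact set $\mathcal B$ of symmetric matrices,*

$$\Big\|\sup_{B\in\mathcal B}|x'Bx-Ex'Bx|\Big\|_q\le C\Big\|\sup_{B\in\mathcal B}|z'Bz-\operatorname{tr}B|\Big\|_q .$$

*Proof* Regard $b_{kl}=((A'BA)_{kl})_{B\in\mathcal B}$ as a function on $\mathcal B$ with the supremum norm. The centered quadratic form is

$$\sum_{k\ne l}b_{kl}\xi_k\xi_l+\sum_kb_{kk}(\xi_k^2-1).$$

Let $\gamma,\widetilde\gamma$ be independent standard Gaussian vectors. The tails of $\xi_k$ and of $\xi_k^2-1$ are bounded by a constant times those of $C\gamma_k$ and of $C\gamma_k\widetilde\gamma_k$, respectively. Apply (F1) and then (F2) twice to the first sum, and (F2) to the second. This bounds the left side of the lemma by

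$$C\Big\|\sum_{k\ne l}b_{kl}\gamma_k\widetilde\gamma_l\Big\|_q+C\Big\|\sum_kb_{kk}\gamma_k\widetilde\gamma_k\Big\|_q .$$

By sign symmetry, the diagonal sum is the conditional expectation of the full sum given the products $\gamma_k\widetilde\gamma_k$. The display is therefore at most $C\|\sup_B|(A\gamma)'B(A\widetilde\gamma)|\|_q$.

Add independent $N(0,\kappa I-AA')$ vectors to $A\gamma$ and $A\widetilde\gamma$. Jensen's inequality gives the bound $C\|\sup_B|z'B\widetilde z|\|_q$, where $\widetilde z$ is an independent copy of $z$. Finally, $2z'B\widetilde z=z_+'Bz_+-z_-'Bz_-$ for the standard Gaussian vectors $z_\pm=(z\pm\widetilde z)/\sqrt2$. □

**Lemma 2** *Let $\mathcal K$ be a compact set of unit vectors, each divided in the same way into at most $T$ blocks $h_t$. Let the $G_t$ be independent standard Gaussian matrices with $N$ rows, and let the $z_t$ be independent standard Gaussian vectors. Put*

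$$W=\sup_{h\in\mathcal K}\Big\{\sum_t(z_t'h_t)^2\Big\}^{1/2},\qquad\omega=EW+\sqrt\ell .$$

*Then $\big\|\sup_{h\in\mathcal K}|\sum_t\|G_th_t\|^2-N|\big\|_\ell\le C(\sqrt N\omega+\omega^2)$.*

*Proof* Take further independent standard Gaussian scalars $\gamma_t$ and vectors $e_t\in\mathbb R^N$. For unit vectors $v=(v_t)$, define

$$U_{hv}=\sum_t(v_t'G_th_t+\gamma_t\|v_t\|\|h_t\|),\qquad U^*_{hv}=\sum_t(\|v_t\|z_t'h_t+\|h_t\|e_t'v_t).$$

The difference of their covariances is

$$\sum_t(\|v_t\|\|\tilde v_t\|-v_t'\tilde v_t)(\|h_t\|\|\tilde h_t\|-h_t'\tilde h_t),$$

so (F3) applies. By the Cauchy–Schwarz inequality, for every $h$,

$$\Big|\max_vU_{hv}-\Big(\sum_t\|G_th_t\|^2\Big)^{1/2}\Big|\le\max_t|\gamma_t|,$$

$$|\max_vU^*_{hv}-\sqrt N|\le Z:=W+\max_t\big|\|e_t\|-\sqrt N\big| .$$

Hence $\Pr(\sup_h|\max_vU_{hv}-\sqrt N|>x)\le2\Pr(Z>x)$. The variable $W$ is a 1-Lipschitz function of $(z_t)$, and $\log T\le\ell$. Gaussian concentration thus gives $\|Z\|_\ell+\|\max_t|\gamma_t|\|_\ell\le C\omega$, and the same bound holds for the norms of order $2\ell$. It follows that

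$$\Big\|\sup_h\Big|\Big(\sum_t\|G_th_t\|^2\Big)^{1/2}-\sqrt N\Big|\Big\|_{2\ell}\le C\omega .$$

Now use $|x^2-N|\le2\sqrt N|x-\sqrt N|+|x-\sqrt N|^2$. □

From now on, $\mathcal K$ is the set of $T\times p$ slope arrays of norm one with at most $3K$ jumps at each date. Its blocks are the rows $h_t$.

**Lemma 3** *If $K\ge\ell$, then $\omega^2\le CD$ for this set $\mathcal K$.*

*Proof* Bisect $\{1,\dots,T\}$ repeatedly, into halves whose lengths differ by at most one, until singletons remain. The resulting tree has fewer than $2T$ nodes. Each date belongs to at most $\lceil\log_2T\rceil$ nonroot nodes, and the parent of a node $I$ has length at most $3|I|$.

For $h\in\mathcal K$ and each $j$, the maximal nodes on which column $j$ is constant partition the dates. Let $d_I\in\mathbb R^p$ contain the values of the columns for which $I$ is such a node, with zeros elsewhere. Then

$$h_t=\sum_{I\ni t}d_I,\qquad\sum_I|I|\,\|d_I\|^2=1 .$$

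If $I$ is not the root, every column contributing to $d_I$ jumps inside the parent of $I$. Thus $d_I$ has at most $9K|I|$ nonzero entries.

Let $Z_I$ have rows $z_t'$, $t\in I$. Let $\Lambda_I$ be $|I|^{-1/2}$ times the largest operator norm of a submatrix of $Z_I$ formed by $\min(9K|I|,p)$ columns. There are at most $p^{9K|I|}$ such submatrices. Apply (F4) with $x^2=|I|\{18K\log p+2\log(2T)+r^2\}$ and take a union bound. Since $K\ge\log(2T)$,

$$\Pr\{\max_I\Lambda_I>C\sqrt{K\log(2p)}+r\}\le e^{-r^2/2},\qquad r>0 .$$

For a unit vector $a\in\mathbb R^T$ with restrictions $a_I$, we have $\sum_ta_tz_t'h_t=\sum_Ia_I'Z_Id_I$. The nonroot nodes contribute at most

$$\max_I\Lambda_I\sum_{I\ne\text{root}}\|a_I\|\sqrt{|I|}\,\|d_I\|\le\max_I\Lambda_I\sqrt{\lceil\log_2T\rceil}.$$

The root contributes at most $T^{-1/2}\|Z_{\rm root}\|_{\rm op}$, whose mean is at most $C+\sqrt{p/T}$. Therefore $(EW)^2\le C\{K\log(2p)\log T+p/T\}$. Also $W\le\max_t\|z_t\|$, which gives $(EW)^2\le C(p+\ell)$. Finally, $\ell\le CD$. □

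**Lemma 4** *Assume (A1), $K\ge\ell$ and $n\ge C_0D$ with $C_0$ large enough. There are constants $\rho,\bar w>0$ such that, with probability at least $1-(npT)^{-1}$, for all $h\in\mathcal M(3K)$,*

$$\|\mathcal Xh\|^2\ge\rho n\|h\|^2,\qquad\max_{t,j}w_{t,j}\le\bar w, \tag{A.1}$$

$$\max_i\|(\mathcal Xh)_i\|^2\le CD\|h\|^2. \tag{A.2}$$

*Proof* For $h\in\mathcal K$, put $\widetilde u_{it}(h)=\widetilde X_{it}'h_t$. Let $\Pi$ be the orthogonal projection that removes both subject and date averages. By (A1),

$$E\|\widetilde u(h)\|^2\le\kappa n,\qquad E\|\Pi\widetilde u(h)\|^2\ge\frac{(n-1)(1-1/T)}{\kappa}\ge\frac n{4\kappa},\qquad E\|\widetilde u_i(h)\|^2\le\kappa .$$

We bound the suprema over $\mathcal K$ of the deviations of these quadratic forms from their means. By Lemma 1, it suffices to do so for independent standard Gaussian covariates.

Lemmas 2 and 3 bound the $L^\ell$ norm of the first supremum by $C(\sqrt{nD}+D)$ and that of the third by $CD$. After a rotation of the subjects, the second form is distributed, as a process in $h$, like

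$$\sum_t\|G_th_t\|^2-T^{-1}\Big\|\sum_tG_th_t\Big\|^2$$

with $N=n-1$. Lemma 2 applies to its first term directly. It applies to the second by treating $h$ as one block, for which $W$ is replaced by $\sup_h|\sum_tz_t'h_t|\le\sqrt TW$. This again gives $C(\sqrt{nD}+D)$.

By Markov's inequality, each of these $n+2$ suprema exceeds $e^2$ times its bound with probability at most $e^{-2\ell}$. Hence, with the stated probability and for large $C_0$, uniformly on $\mathcal K$,

$$\|\widetilde u(h)\|^2\le Cn,\qquad\|\Pi\widetilde u(h)\|^2\ge cn,\qquad\max_i\|\widetilde u_i(h)\|^2\le CD .$$

Since $\|\mu_t\|\le\kappa$, the last inequality gives (A.2). The first, applied to arrays with one nonzero entry, bounds the $w_{t,j}$.

Now let $h\in\mathcal M(3K)$ have intercept column $f$ and slope part $h^*$. The projection $\Pi$ annihilates terms that depend only on the date, so $\|\mathcal Xh\|\ge\|\Pi\widetilde u(h^*)\|\ge c\sqrt n\|h^*\|$. Since $f$ is centered, also $\sqrt n\|f\|\le\|\mathcal Xh\|+C\sqrt n\|h^*\|$. These two inequalities prove (A.1). □

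Call $\beta$ *$\lambda$-stable* if it minimizes $Q$ on $V(J(\beta))$ and $\Delta_\lambda(j,\delta)\ge-\lambda^2/2$ for all $j$ and $\delta$. Each stage of the algorithm ends at a $\lambda'$-stable array. By (2.3), every global minimizer of $L_\lambda$ is $\lambda$-stable. Let $g^o$ denote $g$ evaluated at $\widehat\beta^{\,o}$.

**Lemma 5** *Suppose that (A.1) holds and that, for all $t,j$ and all intervals $I$ of dates,*

$$\Big|\sum_{t\in I}g^o_{t,j}\Big|\le\nu\sqrt{|I|},\qquad|\widehat\beta^{\,o}_{t,j}-\beta^0_{t,j}|\le\nu. \tag{A.3}$$

*There are $C_2\ge2$ and $C$, depending only on $\rho$ and $\bar w$, such that the following holds when $K\ge C_2s$ and $\lambda\ge C_2\nu$. Let $m^*$ count the true jumps smaller than $C_2\lambda$ in absolute value. For every $\lambda$-stable $\beta\in\mathcal M(2K)$, the difference $h=\widehat\beta^{\,o}-\beta$ satisfies*

$$\|h\|^2+n^{-1}\|\mathcal Xh\|^2\le C\lambda^2m^*,\qquad\text{and}\qquad P_\lambda(\beta)\le C\lambda^2pT .$$

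*Proof* Write $S=J(\beta)$ and $N_t=N_t(\beta)$. Define the total prices of the missed and the false jumps by

$$M=\lambda^2\sum_{(t,j)\in S_0\setminus S}\phi(N_t+1),\qquad F=\lambda^2\sum_{(t,j)\in S\setminus S_0}\phi(N_t).$$

Let $M_j,F_j$ be the contributions of column $j$. Each is either zero or at least $\lambda^2$. In this proof $g_j$ and $h_j$ denote columns.

*Adding the missed jumps.* If $M_j=0$, all jumps of $h_j$ belong to $S$, and the normal equations give $g_j'h_j=0$. Otherwise, the move $\delta=xh_j$ raises the penalty by at most $M_j$. Stability gives

$$2xg_j'h_j-\bar wx^2\|h_j\|^2\le M_j+\lambda^2/2\le2M_j\qquad\text{for all real }x .$$

In both cases $|g_j'h_j|\le\sqrt{2\bar wM_j}\,\|h_j\|$, and therefore

$$|\langle g,h\rangle|\le\sqrt{2\bar wM}\,\|h\|. \tag{A.4}$$

*Deleting the false jumps.* The move $\delta=h_j$ changes the penalty by at most $M_j-F_j$. If $F_j>0$, stability and $\lambda^2\le F_j$ yield

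$$F_j/2\le M_j+2|g_j'h_j|+\bar w\|h_j\|^2\le3M_j+2\bar w\|h_j\|^2 .$$

Summing over $j$,

$$F\le6M+4\bar w\|h\|^2. \tag{A.5}$$

*Crowded dates.* At a date with $N_t\ge K$ there are at most $s$ missed jumps and at least $K-s$ false ones. Since $\phi(N_t+1)\le2\phi(N_t)$, these dates contribute at most $2sF/(K-s)\le4F/C_2$ to $M$. At every other date a missed jump costs $\lambda^2$.

A missed jump of true size at least $C_2\lambda$ produces a jump in $h$ of size at least $C_2\lambda-2\nu\ge C_2\lambda/2$. The squared jumps of $h$ sum to at most $4\|h\|^2$. Consequently

$$M\le\lambda^2m^*+16\|h\|^2/C_2^2+4F/C_2. \tag{A.6}$$

*The noise.* By the normal equations, $g^o$ sums to zero on each true segment of each column. For $j=0$ this also uses that the residuals have zero subject averages. A true segment containing $k\ge1$ false jumps splits into $k+1\le2k$ pieces on which $h$ is constant. There are thus at most $2F/\lambda^2$ such pieces, and (A.3) gives

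$$|\langle g^o,h\rangle|\le(\nu/\lambda)\sqrt{2F}\,\|h\|\le\sqrt{2F}\,\|h\|/C_2 .$$

*Combining the bounds.* Since $h\in\mathcal M(3K)$, (A.1), (A.4) and the last display give

$$\rho\|h\|^2\le n^{-1}\|\mathcal Xh\|^2=\langle g-g^o,h\rangle\le\big(\sqrt{2\bar wM}+\sqrt{2F}/C_2\big)\|h\|. \tag{A.7}$$

By (A.5), (A.7) and then (A.6),

$$\|h\|^2+F\le C(M+F/C_2^2)\le C'\lambda^2m^*+\frac{C'}{C_2}(\|h\|^2+F),$$

where $C'$ does not depend on $C_2$. Choose $C_2\ge2C'$. Then $\|h\|^2$ and $F$ are at most $C\lambda^2m^*$. By (A.6) and (A.7), so are $M$ and $n^{-1}\|\mathcal Xh\|^2$.

Finally, a date with $N_t\le K$ contributes at most $\lambda^2(p+1)$ to the penalty. A date with $N_t>K\ge2s$ contributes at most $2\lambda^2(N_t-s)\phi(N_t)$. Hence $P_\lambda(\beta)\le\lambda^2(p+1)T+2F$, and $m^*\le(p+1)T$ completes the proof. □

### Proof of Theorem 1

Let $\mathcal E$ be the event of Lemma 4, which does not involve $\beta^0$, and fix $X\in\mathcal E$. By (A.1) the oracle estimator is unique. If $H$ is the orthogonal projection onto $\mathcal XV(S_0)$, then $\mathcal X(\widehat\beta^{\,o}-\beta^0)=H\varepsilon$, and so

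$$\|\widehat\beta^{\,o}-\beta^0\|^2\le\|H\varepsilon\|^2/(\rho n). \tag{A.8}$$

Each entry of $\widehat\beta^{\,o}-\beta^0$ is thus a linear form in $\varepsilon$ of norm at most $(\rho n)^{-1/2}$. The oracle residual is an orthogonal projection of $\varepsilon$. Hence $|I|^{-1/2}\sum_{t\in I}g^o_{t,j}$ is a linear form of norm at most $(\bar w/n)^{1/2}$. There are at most $(npT)^2$ forms of these two kinds.

Apply (A2) and a union bound to these forms. Do the same for $1/2$-nets of the unit spheres of $\mathcal XV(S_0)$ and $\mathbb R^{nT}$, which can be chosen with at most $5^{p+m}$ and $5^{nT}$ points. With conditional probability at least $1-(npT)^{-1}$, (A.3) holds with $\nu=C\sigma\sqrt{\ell/n}$, and

$$\|H\varepsilon\|^2\le C\sigma^2(p+m+\ell),\qquad\|\varepsilon\|^2\le C\sigma^2(nT+\ell).$$

We work on this event. The bound for the oracle estimator follows from (A.8). Moreover, $Q(\widehat\beta^{\,o})\le\|\varepsilon\|^2/n\le C\lambda^2nT$.

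For large $C_0$, Lemma 5 applies at every $\lambda'\ge\lambda$. We have $Q(\beta)\le2Q(\widehat\beta^{\,o})+2\|\mathcal Xh\|^2/n$. Thus every $\lambda'$-stable $\beta\in\mathcal M(2K)$ satisfies

$$L_{\lambda'}(\beta)\le C_3\lambda'^2(n+p)T, \tag{A.9}$$

where $C_3\ge1$ does not depend on $C_0$. We may take $C_3$ so that $\widehat\beta^{\,o}$ also satisfies (A.9), since its penalty is at most $\lambda'^2m$. Increase $C_0$ so that $2^K\ge4C_3(n+p)T$. Then the definition of $\phi$ gives

$$L_{\lambda'}(\beta)\le4C_3\lambda'^2(n+p)T\quad\Longrightarrow\quad\beta\in\mathcal M(2K). \tag{A.10}$$

The first stage starts with $L_{\lambda'}\le\lambda'^2$, so the premise of (A.10) holds. Suppose that it holds at the start of some stage. Refitting increases neither the loss nor the penalty, so by (2.3) each update lowers the criterion by more than $\lambda'^2/2$. The stage therefore ends after at most $8C_3(n+p)T$ updates, at a stable array in $\mathcal M(2K)$. This array satisfies (A.9). Since $L_{\lambda'/2}\le L_{\lambda'}$, the premise of (A.10) holds at the start of the next stage.

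By induction, the output is $\lambda$-stable and lies in $\mathcal M(2K)$. A global minimizer exists because there are finitely many jump sets. It has the same two properties, since its criterion is at most $L_\lambda(\widehat\beta^{\,o})$. Lemma 5 now proves the theorem for a sufficiently large $C_1\ge C_2$. □

### Proof of Theorem 2

Here $m_\lambda=0$, so the output and every global minimizer equal $\widehat\beta^{\,o}$. By (A.3), each of its entries is within $\nu\le\lambda/2$ of the truth. Every true jump is therefore retained, which proves (a).

For (b), it suffices to treat the oracle estimator, conditionally on any sequence of designs in $\mathcal E$. By (A.1) and (A.2),

$$\max_i\|x_i\|^2\le\epsilon_n\|x\|^2\quad\text{for all }x\in\mathcal XV(S_0),\qquad\epsilon_n=CD/n\to0. \tag{A.11}$$

The vector $v$ is nonzero and belongs to this space. We have

$$\langle a,\widehat\beta^{\,o}-\beta^0\rangle=\langle v,H\varepsilon\rangle=\sum_iv_i'\varepsilon_i ,$$

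whose variance $\tau^2$ is at least $\sigma^2\|v\|^2/\kappa$. By (A2) and (A.11),

$$\sum_iE(v_i'\varepsilon_i)^4\le C\sigma^4\sum_i\|v_i\|^4\le C\epsilon_n\tau^4 .$$

Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $\sum_i(v_i'\varepsilon_i)^2/\tau^2\to1$ in probability.

The entries of $v_i$ sum to zero, so $v_i'(y-\mathcal X\widehat\beta^{\,o})_i=v_i'\varepsilon_i-v_i'(H\varepsilon)_i$. Let $v^{(i)}$ equal $v_i$ in block $i$ and zero elsewhere. Then (A.11) implies $\|Hv^{(i)}\|^2\le\epsilon_n\|v_i\|^2$, and hence

$$E\sum_i\{v_i'(H\varepsilon)_i\}^2\le\sigma^2\epsilon_n\|v\|^2=o(\tau^2).$$

Thus $\widehat\tau/\tau\to1$ in probability, and (b) follows. □

### Proof of Theorem 3

Set $f_t=\alpha_i=0$. Given $X$, the Kullback–Leibler divergence between the laws under $\beta+h$ and $\beta$ is $\|u(h)\|^2/(2\sigma^2)$. We use Fano's inequality in the following form. If $N$ arrays in $\mathcal M(s,b)$ have distinct jump sets, and their laws have average divergence at most $d$ from a common law, then

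$$\mathcal R(X)\ge1-(d+\log2)/\log N. \tag{A.12}$$

A *spike* is an array with one slope entry equal to $b$ and all other entries zero.

If $p>nT$, covariates $2,\dots,p$ span $\mathbb R^{nT}$ almost surely. A spike in column 1 then has the same law as some array without jumps, and $\mathcal R(X)\ge1/2$.

Suppose next that $b^2\le c\sigma^2\ell/n$. The $p(T-1)$ spikes at dates $t\ge2$ have distinct jump sets. With probability tending to one, their average divergence from the zero array is at most $nb^2/\sigma^2$. Since $\log\{p(T-1)\}\ge a_0\ell$, (A.12) gives the claim for small $c$.

It remains to treat $b^2\le c\sigma^2s\ell^3/n^2$. Let $R=\lfloor(npT)^{a_0/2}/2\rfloor$. Eventually $\log R\ge a_0\ell/3$, and $\{2,\dots,T\}$ contains $R$ disjoint windows of the form $\{t_0-R,\dots,t_0+R+1\}$. Also, $\{2,\dots,p\}$ contains $sR$ disjoint sets of $R$ covariates each. Index these sets by $(r,k)$, where $1\le r\le R$ and $1\le k\le s$.

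Fix a window, and write $x_j=(X_{1t_0,j},\dots,X_{nt_0,j})'$ and $e=x_1/\|x_1\|$. In set $(r,k)$, choose the index $j(r,k)$ that maximizes $e'x_j$, and call the maximum $\zeta_{r,k}$. Let $\mathcal A$ be the event that all $\zeta_{r,k}\ge\sqrt{\log R}$. Each $\zeta_{r,k}$ is the maximum of $R$ independent standard normal variables, so for large $R$,

$$\Pr(\mathcal A^c)\le p\exp(-R^{1/3})\to0 .$$

On $\mathcal A$, define

$$Z=\sum_{r,k}\frac{\zeta_{r,k}}r,\qquad d_r=\frac{b\|x_1\|}{rZ},\qquad I_r=\{t_0-r,\dots,t_0+r\}.$$

Let $h$ equal $b$ at $(t_0,1)$, equal $-d_r$ on $I_r$ in column $j(r,k)$, and vanish elsewhere. At date $t_0$, the component of $u(h)$ along $e$ is

$$b\|x_1\|-\sum_{r,k}d_r\zeta_{r,k}=0 .$$

Condition on $x_1$ and all $e'x_j$. For $j\ge2$, the components of the $x_j$ orthogonal to $e$, and the covariates at other dates, remain independent standard normal variables. Put $\eta=\sum_{r\le R}1/r\ge\log R$. On $\mathcal A$ we have $Z\ge s\eta\sqrt{\log R}$, so the conditional mean of $\|u(h)\|^2$ is at most

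$$ns\sum_{r=1}^R(2r+1)d_r^2\le\frac{3ns\eta\,b^2\|x_1\|^2}{Z^2}\le\frac{3nb^2\|x_1\|^2}{s\log^2R}.$$

Call the window *good* if $\mathcal A$ holds and $\|u(h)\|^2\le12n^2b^2/(s\log^2R)$. Since $E\|x_1\|^2=n$, Markov's inequality shows that a window is good with probability at least $3/4-o(1)$. The windows are independent, so at least $R/2$ of them are good with probability tending to one.

Let $\Gamma$ be $b$ plus the largest $d_r$ in any good window. Define $\beta^*$ to equal $\Gamma$ on $I_r$ in column $j(r,k)$, for every good window and every $(r,k)$, and to vanish elsewhere. Consider the arrays $\beta^*+h$, one for each good window.

All their jumps are at least $b$ in absolute value. Within a good window, $s$ jumps occur at each of the dates $t_0-r$ and $t_0+r+1$, and the spike uses only $t_0$ and $t_0+1$. The arrays therefore belong to $\mathcal M(s,b)$, and their jump sets differ in column 1. Their divergences from the law under $\beta^*$ are at most

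$$\frac{6n^2b^2}{\sigma^2s\log^2R}\le\frac{6c\ell^3}{\log^2R}\le\frac14\log R$$

for small $c$. Inequality (A.12) with $N\ge R/2$ completes the proof. □

### Proof of Proposition 1

Put $k=\lfloor p/(8n)\rfloor$. The assumptions give $k\ge p/(16n)$, $sk>64n$, $k+2\le T$ and $s+4nk\le p$. Let the first $s$ slopes of $\beta^0$ equal $(-1)^tb$ at dates $2,\dots,k+1$, and let all other entries vanish. Its absolute jumps sum to $2bsk$.

Let $G$ be the $nk\times4nk$ matrix formed by $4nk$ other covariates at these dates. By (F4) and Gaussian concentration, with probability at least $1-2e^{-nk/8}\ge1-2e^{-p/128}$,

$$s_{\min}(G)\ge\sqrt{nk}/2,\qquad\|u(\beta^0)\|\le2b\sqrt{snk}.$$

On this event there is a vector $d$ such that $Gd$ equals $u(\beta^0)$ at these dates and $\|d\|\le4b\sqrt s$. Let $\beta^1$ equal $d$ on these covariates and dates, and zero elsewhere. Then $u(\beta^1)=u(\beta^0)$, while the absolute jumps of $\beta^1$ sum to

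$$2\sum_j|d_j|\le16b\sqrt{snk}<2bsk .$$

Now let $\beta$ have the same jump set and jump signs as $\beta^0$. For small $x>0$, replacing $\beta$ by $\beta+x(\beta^1-\beta^0)$ leaves $Q$ unchanged and changes the penalty by $\lambda x(2\sum_j|d_j|-2bsk)<0$. Hence $\beta$ is not a minimizer. □
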